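# COVERAGE ERRORS OF CONFIDENCE BOUNDS FOR LIPSCHITZ DIFFERENTIABLE FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $\sqrt n$-consistent, possibly randomized, one-sided confidence bounds for $T(F)$. The functional is assumed to have a quadratic remainder at $F$ in the $L_2$ distance, and an influence function with positive variance and finite fourth moment. Under $E|X|\log^\beta(2+|X|)<\infty$, the best order of coverage error that can be guaranteed is $n^{-1/2}$ times $(\log n)^{-\beta}$, $(\log\log n)^3/\log n$ or $(\log\log n)^2/\log n$, according as $0\le\beta<1$, $\beta=1$ or $\beta>1$. One procedure attains all these orders. For the Kolmogorov distance, the last order is optimal if the remainder bound is locally uniform in $F$, and is optimal up to a factor $\log\log n$ otherwise.

Keywords: bootstrap, convergence rate, coverage error, Lipschitz differentiability, lower bound, L- and M-estimators.

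## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F$ and empirical distribution function $F_n$. Let $T$ be a functional whose domain $\mathbf F$ is convex and contains $F$ and all point masses $\delta_x$. On finitely supported distributions, $T$ is assumed to be a Borel function of the atoms and weights. We write $\|\ \|$ for either the Kolmogorov norm $\|\ \|_\infty$ or the norm $\|\ \|_2$ of $L_2(dx)$. In the second case all members of $\mathbf F$ have finite mean.

Following Shao (1988), we call $T$ *locally Lipschitz differentiable at $F$* if there are constants $K,r_0>0$ and a function $\phi_F$ with $\int\phi_F\,dF=0$ such that $R(G,F)=T(G)-T(F)-\int\phi_F\,dG$ satisfies

$$|R(G,F)|\le K\|G-F\|^2\quad\text{for } G\in\mathbf F,\ \|G-F\|\le r_0. \tag{1.1}$$

Put $\sigma_F^2=\int\phi_F^2\,dF$. Under (1.1) and a third moment for $\phi_F$, Shao bounded the error of the normal approximation to $n^{1/2}[T(F_n)-T(F)]/\sigma_F$. His bound is $O(n^{-1/2}\log n)$ for $\|\ \|_\infty$. For $\|\ \|_2$ it is $O(n^{-1/2+1/(2k+2)})$ when $E|X_1|^k<\infty$.

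We ask how much accuracy *any* method of inference can obtain from (1.1). Fix $0<\alpha<1$ and let $z=\Phi^{-1}(\alpha)$. The coverage error of an upper confidence bound $U_n$, which may be randomized, is

$$e_n(F)=P_F(T(F)\le U_n)-\alpha .$$

Shao's rates bound $e_n(F)$ for $U_n=T(F_n)+n^{-1/2}z\sigma_F$. To exclude trivial procedures we require $U_n$ to be *$\sqrt n$-consistent at $F$*, that is, $U_n-T(F)=O_p(n^{-1/2})$. We use the conditions

$$\sigma_F>0,\qquad \int\phi_F^4\,dF<\infty, \tag{1.2}$$

$$\int|x|\log^\beta(2+|x|)\,dF(x)<\infty, \tag{1.3}$$

and the sequences

$$\gamma_n(\beta)=\begin{cases}(\log n)^{-\beta},&0\le\beta<1,\\ (\log\log n)^3/\log n,&\beta=1,\\ (\log\log n)^2/\log n,&\beta>1.\end{cases}$$

For the $L_2$ distance we prove that under (1.1)–(1.3)

(1) no order smaller than $n^{-1/2}\gamma_n(\beta)$ can be guaranteed by a $\sqrt n$-consistent bound, even with constants depending on $F$; and

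(2) the order $n^{-1/2}\gamma_n(\beta)$ is attained by a randomized bound which does not depend on $\beta$, $K$ or $r_0$.

Thus an error $o(n^{-1/2})$ is possible with no second derivative, and with no continuity of $T$ away from $F$. In general, however, the gain is only logarithmic.

The inequalities of Chen and Shao (2007) give normal approximations of order $n^{-1/2}$ for many nonlinear statistics. Smaller coverage errors are usually obtained from a stochastic expansion with an explicit second order term (Pfanzagl, 1985; Hall, 1992; Putter and van Zwet, 1998). Condition (1.1) provides no such term. The impossibility results of Hirano and Porter (2012) concern first order behavior at points of nondifferentiability.

Closest to our methods are two lines of work. Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011) obtained logarithmic gains in estimating nonsmooth functionals, with lower bounds from pairs of indistinguishable priors. Shimodaira (2008) and Zhou and Li (2019) inverted Gaussian smoothing on a bounded set of frequencies, for testing and for bias reduction in Gaussian models; the idea goes back to Kolmogorov. These papers do not treat coverage under (1.1).

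Section 2 contains the lower bound and Section 3 the procedure that attains it. Both sections also treat the Kolmogorov distance. Section 4 gives applications to L- and M-estimators. The letters $C$ and $c$ denote positive constants independent of $n$, and $|\cdot|$ is the Euclidean norm.

## 2. A Lower Bound

Given $F_0$, let $\mathcal D(F_0)$ be the set of distributions whose density $f$ with respect to $F_0$ satisfies $1/2<\operatorname{ess\,inf}f\le\operatorname{ess\,sup}f<2$. We give it the topology of $L_\infty(F_0)$. By Baire's theorem, the complement of a meagre subset is dense. If $F_0$ satisfies (1.3), so does every member of $\mathcal D(F_0)$.

**Theorem 2.1.** (i) Let $\beta\ge0$ and $0<\varepsilon_n\to0$. There are an $F_0$ satisfying (1.3) and a functional $T$, defined on all distributions with finite mean, with the following properties. Inequality (1.1) holds for $\|\ \|_2$ with $K=1$ for all $F$ and $G$. The functions $\phi_F$ are uniformly bounded, and $\sigma_F$ is bounded away from zero on $\mathcal D(F_0)$. For every sequence $U_n$ there is a meagre subset of $\mathcal D(F_0)$ outside which either $U_n$ is not $\sqrt n$-consistent at $F$, or

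$$\limsup_{n\to\infty}\frac{n^{1/2}|e_n(F)|}{\varepsilon_n\gamma_n(\beta)}=\infty. \tag{2.1}$$

(ii) If $\beta>1$, we can take $F_0$ uniform on $[0,1]$ and $T$ independent of $(\varepsilon_n)$. This $T$ is defined on all distributions and also satisfies (1.1) for $\|\ \|_\infty$ with $K=1$ for all $F$ and $G$. Moreover, (2.1) can be replaced by $\limsup n^{1/2}|e_n(F)|/\gamma_n(2)>0$.

**Remarks.** (i) Neither $T$ nor $F$ changes with $n$, and $U_n$ may be designed with knowledge of $T$ and $F_0$.

(ii) The theorem applies in particular to bootstrap bounds, with any number of iterations.

We need two lemmas. The first is a Gilbert–Varshamov argument for a code and its dual, as in Calderbank and Shor (1996). It is followed by a concatenation, like the block composition used in polynomial approximation (Sherstov, 2013). For a subspace $\mathcal C$ and a vector $w$ over $\mathbb F_2$, write $\mathcal C'=\{x\in\mathcal C^\perp:x\cdot w=1\}$.

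**Lemma 2.1.** Let $I$ be a disjoint union of sets $I_1,\dots,I_M$ of sizes $m_j\ge1$. There is a pair $(\mathcal C,w)$ in $\mathbb F_2^I$ such that every member of $w+\mathcal C$ and of $\mathcal C'$ has more than $m_j/20$ ones in $I_j$ for more than $M/20$ values of $j$.

**Proof.** We first find a pair in $\mathbb F_2^m$ for which all members of $w+\mathcal C$ and $\mathcal C'$ have more than $m/20$ ones. Take a uniformly random basis $x_1,\dots,x_m$, with dual basis $x_i^*$, and let $k=\lceil m/2\rceil$. Put $w=x_1$ and $\mathcal C=\operatorname{span}(x_2,\dots,x_k)$. Then $\mathcal C'=x_1^*+\operatorname{span}(x_{k+1}^*,\dots,x_m^*)$.

The two sets have at most $2^{1+m/2}$ members in all, each uniform over the nonzero vectors. If $m<20$, every nonzero vector has enough ones. If $m\ge20$, at most $2^{0.3m}$ vectors have too few, so the probability of failure is at most $2^{1-0.2m}<1$.

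Choose such pairs $(\mathcal C_j,w_j)$ on $I_j$ and $(\mathcal C_0,w_0)$ on $\{1,\dots,M\}$. Set

$$\mathcal C=\{(x_j+t_jw_j)_{j\le M}:x_j\in\mathcal C_j,\ t\in\mathcal C_0\},\qquad w=(w_{0j}w_j)_{j\le M}.$$

A member of $w+\mathcal C$ has more than $M/20$ blocks in $w_j+\mathcal C_j$. If $x\in\mathcal C'$, then $x_j\in\mathcal C_j^\perp$ for each $j$ and $(x_j\cdot w_j)_j\in\mathcal C_0'$. Hence more than $M/20$ of its blocks lie in $\mathcal C_j'$. □

Let $0<b_k\le1$ for $k\ge1$. Let $A_k=[x_{k-1},x_k)$, with $x_0=0$, be consecutive intervals of lengths $2^kb_k$. Let $F_0$ spread mass $2^{-k}$ uniformly over $A_k$. Since $x_k=\sum_{j\le k}2^jb_j\le2^{k+1}$, condition (1.3) holds if $\sum k^\beta b_k<\infty$.

For a pair $v=(k,i)$ of positive integers define

$$c_v(x)=2^{(k+1)/2}\cos\Big(\pi i\,\frac{x-x_{k-1}}{x_k-x_{k-1}}\Big)1_{A_k}(x),\qquad s_v(x)=\int_{-\infty}^x c_v\,dF_0 .$$

The $c_v$ are centered and orthonormal in $L_2(F_0)$. The $s_v$ are orthogonal in $L_2(dx)$, with $\lambda_v=\|s_v\|_2^2=b_k/(\pi i)^2$.

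Put $\theta_v(G)=\lambda_v^{-1}\int(G-F_0)s_v\,dx$. Adding $tc_v$ to a density increases $\theta_v$ by $t$ and leaves the other coordinates unchanged. By Bessel's inequality,

$$\sum_v\lambda_v[\theta_v(G)-\theta_v(F)]^2\le\int_{\cup A_k}(G-F)^2dx. \tag{2.2}$$

A *design* for sample size $n$ consists of a number $u>0$ and disjoint sets $I_1,\dots,I_M$ of indices other than $*=(1,1)$, with sizes $m_j$ and union $I$, such that

$$Mm_j\le\log n,\qquad \lambda_v\ge u^2/m_j^2\ \text{ on } I_j,\qquad 2^k\le n^{1/10}\ \text{ for }(k,i)\in I.$$

For $\theta\in\mathbf R^I$ write $c_\theta=\sum\theta_vc_v$. Then $\|c_\theta\|_\infty\to0$ uniformly over $|\theta|\le n^{-1/3}$.

**Lemma 2.2.** There is an absolute constant $a\in(0,1)$ with the following property. For large $n$ and any design, there are a lattice $\Lambda_0\subset\mathbf R^I$, a translate $\Lambda_1$ of it, and probability measures $\Pi_i$ on $\Lambda_i\cap\{|\theta|\le n^{-1/3}\}$ such that

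(i) every point of $\mathbf R^I$ is within $n^{-1/3}$ of $\Lambda_0$;

(ii) $\sum\lambda_v\theta_v^2\ge\rho^2$ on $\Lambda_1$, where $\rho^2=a^2M^2u^2/(400\,n\log n)$;

(iii) uniformly over $F_0$-densities $f\ge1/2$, the $\Pi_0$- and $\Pi_1$-mixtures of the laws of an $n$-sample from $f+c_\theta$ differ by $O(n^{-2})$ in total variation.

**Proof.** Let $p=|I|\le\log n$. For $v\in I_j$ put $a_v^2=a^2Mm_j/(n\log n)$, so that $na_v^2\le1$. With $(\mathcal C,w)$ from Lemma 2.1, let

$$\Lambda_i=\{(a_vx_v)_{v\in I}:x\in\mathbf Z^I,\ x\bmod2\in iw+\mathcal C\},\qquad i=0,1.$$

Part (i) holds because $\Lambda_0\supset\prod 2a_v\mathbf Z$. Part (ii) follows from Lemma 2.1.

Let $\Pi_i$ have weights proportional to $W(\theta)=e^{-2n|\theta|^2}$. For a function $0\le\chi\le1$ of the sample, put

$$\Theta(\theta)=W(\theta)\int\chi(t_1,\dots,t_n)\prod_{j=1}^n(f+c_\theta)(t_j)\,dF_0(t_j).$$

This is a polynomial times a Gaussian. For complex $\theta$, the Cauchy–Schwarz inequality gives

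$$\int|f+c_\theta|\,dF_0\le\Big(1+\int|c_\theta|^2f^{-1}dF_0\Big)^{1/2}\le e^{|\theta|^2}.$$

Thus $|\Theta(\theta+\mathrm iy)|\le e^{-n|\theta|^2+3n|y|^2}$ for real $\theta$ and $y$. Shifting the contour to $y=-\xi/(6n)$ in $\hat\Theta(\xi)=\int\Theta(\theta)e^{-\mathrm i\xi\cdot\theta}d\theta$ gives

$$|\hat\Theta(\xi)|\le(\pi/n)^{p/2}e^{-|\xi|^2/(12n)}.$$

Let $V$ be the covolume of $\Lambda_0$. By Poisson summation,

$$\sum_{\Lambda_i}\Theta=V^{-1}\sum_{x\in\mathbf Z^I:\ x\bmod2\in\mathcal C^\perp}(-1)^{i\,x\cdot w}\,\hat\Theta\big((\pi x_v/a_v)_v\big).$$

The same formula for $W$ shows that $Z=\sum_{\Lambda_0}W\ge V^{-1}(\pi/2n)^{p/2}$. Hence, with $Q(x)=\sum x_v^2/(na_v^2)$,

$$Z^{-1}\Big|\sum_{\Lambda_0}\Theta-\sum_{\Lambda_1}\Theta\Big|\le2^{1+p/2}\sum_{x\bmod2\in\mathcal C'}e^{-\pi^2Q(x)/12}.$$

In the last sum $Q(x)\ge|x|^2$, and Lemma 2.1 gives $Q(x)\ge(\log n)/(400a^2)$. Using each bound on half of the exponent, we find that the right side is at most $C^pn^{-\pi^2/(9600a^2)}$. This is at most $n^{-2}$ for small $a$.

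The terms with $|\theta|>n^{-1/3}$ contribute at most

$$e^{-n^{1/3}/2}\prod_v\Big(1+\frac{C}{a_v\sqrt n}\Big)=o(n^{-2})$$

to either lattice sum, and $Z\ge1$. Taking $\chi=1$ shows that both normalizing constants are $Z[1+O(n^{-2})]$. Part (iii) follows. □

**Proof of Theorem 2.1.** *Step 1: the distribution.* Choose a rapidly increasing sequence $n_r\ge4^r$, with $n_1$ large. For $n=n_r$ put $d=\lfloor(\log n)/20\rfloor$ and $J=\lfloor(\log\log n)/10\rfloor$, and use the following design.

(a) If $\beta<1$, take the single set $\{(k,1):d\le k<2d\}$, and put $b_k=2^{-r}d^{-1-\beta}$ for these $k$. Here $M=1$ and $u^2=2^{-r}d^{1-\beta}/\pi^2$.

(b) If $\beta=1$, take the sets $\{(k,i):2^j\le k<2^{j+1},\ 2^l\le i<2^{l+1}\}$ for $J\le j,l<2J$, and put $b_k=2^{-r}/(Jk^2)$ for these $k$. Here $M=J^2$ and $u^2=2^{-r}/(16\pi^2J)$.

(c) If $\beta>1$, take the sets $\{(1,i):2^j\le i<2^{j+1}\}$ for $J\le j<2J$. Here $M=J$ and $u^2=1/(16\pi^2)$.

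Put $b_k=4^{-k}$ whenever it has not been specified. Let $n_r$ grow so fast that the index sets $I^{(r)}$ of the designs are disjoint. In (a) and (b) we also require the ranges of $k$ to be disjoint, and $\varepsilon_{n_r}\le4^{-r}$.

In every case $\sum k^\beta b_k<\infty$, and in (c) $F_0$ is uniform on $[0,1]$. The number $\rho_r$ given by Lemma 2.2 satisfies

$$c\,2^{-r}\gamma_{n_r}(\beta)\le n_r\rho_r^2\le C. \tag{2.3}$$

In case (c) the factor $2^{-r}$ can be omitted.

*Step 2: the functional.* Give $\mathbf R^{I^{(r)}}$ the norm $|\theta|_\lambda=(\sum\lambda_v\theta_v^2)^{1/2}$. We use the regularization of Lasry and Lions (1986):

$$h(\xi)=\tfrac12\min\{\operatorname{dist}_\lambda(\xi,\Lambda_0),\rho_r\}^2,\qquad g_r(\theta)=\sup_\xi\,[h(\xi)-|\xi-\theta|_\lambda^2].$$

Put $\Delta_r=\rho_r^2/2$. Then $0\le g_r\le\Delta_r$ and $g_r=0$ on $\Lambda_0$. By Lemma 2.2(ii), $g_r=\Delta_r$ on $\Lambda_1$.

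The function $g_r+|\cdot|_\lambda^2$ is a supremum of affine functions, and so is convex. The function $h-\frac12|\cdot|_\lambda^2$ is concave. Hence

$$g_r(\theta)-|\theta|_\lambda^2=\sup_\xi\,[h(\xi)-\tfrac12|\xi|_\lambda^2-\tfrac12|\xi-2\theta|_\lambda^2]$$

is concave, being a partial supremum of a jointly concave function. It follows that $g_r$ is differentiable, and its first order remainder at an increment $t$ is at most $|t|_\lambda^2$ in absolute value. Since $0\le g_r\le\Delta_r$, its gradient for this inner product has norm at most $2\rho_r$.

Define

$$T(G)=\theta_*(G)+\sum_rg_r\big((\theta_v(G))_{v\in I^{(r)}}\big).$$

The $I^{(r)}$ are disjoint, so (2.2) gives (1.1) for $\|\ \|_2$ with $K=1$. In case (c) it also gives (1.1) for $\|\ \|_\infty$.

The differential of the $r$th term has the form $\int\psi_r(G-F)dx$. Here $\|\psi_r\|_2\le2\rho_r$, and $\psi_r$ is supported on a set of length at most $2n_r^{1/10}$. Its influence function is $\int_x^\infty\psi_r$, centered, and so is bounded by $Cn_r^{-2/5}$. The influence function of $\theta_*$ is bounded and is not constant under $F_0$. Since $n_1$ is large, the assertions about $\phi_F$ and $\sigma_F$ follow.

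*Step 3: a local bound.* For an integer $B\ge1$, put

$$\ell_B=e^{-8(B+1)-16(B+1)^2},\qquad c_B=\ell_B/[32(B+1)].$$

With $n=n_r$ and $\varepsilon=c_Bn^{1/2}\Delta_r$, let $\mathcal E(B,r)$ be the set of $F\in\mathcal D(F_0)$ for which

$$P_F(|U_n-T(F)|\le Bn^{-1/2})\ge\tfrac12,\quad P_F(U_n\ge T(F))\ge\alpha-\varepsilon,\quad P_F(U_n>T(F))\le\alpha+\varepsilon .$$

The law of $U_n-T(F)$ is weakly continuous in $F$, so this set is closed. We claim that a fixed nonempty open set $\mathcal O$ is not contained in $\mathcal E(B,r)$ when $r$ is large.

Suppose that it is. By Lemma 2.2(i), a perturbation tending to zero moves a fixed member of $\mathcal O$ to a density $f$ whose $I^{(r)}$-coordinates lie in $\Lambda_0$. For large $r$, the set $\mathcal O$ contains all the densities

$$f_{t,\theta}=f+tc_*+c_\theta,\qquad |t|\le(B+1)n^{-1/2},\quad|\theta|\le n^{-1/3}.$$

Let $t_0$ be the value of $T$ at $f$. Its value at $f_{t,\theta}$ is $t_0+t$ for $\theta\in\Lambda_0$, and $t_0+t+\Delta_r$ for $\theta\in\Lambda_1$. Integrate the third defining inequality under $\Pi_0$ and the second under $\Pi_1$. Lemma 2.2(iii) then gives, for every such $t$,

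$$\int P_{t,\theta}(t<U_n-t_0<t+\Delta_r)\,\Pi_0(d\theta)\le2\varepsilon+O(n^{-2}). \tag{2.4}$$

Fix $\theta$ in the support of $\Pi_0$. The likelihood ratio of $P_{t,\theta}$ to $P_{0,\theta}$ is $\prod(1+tY_j)$, where $Y_j=(c_*/f_{0,\theta})(X_j)$ has mean zero and $|Y_j|\le4$. By Chebyshev's inequality, the event

$$\Big|\sum Y_j\Big|\le8n^{1/2},\qquad|U_n-t_0|\le Bn^{-1/2}$$

has $P_{0,\theta}$-probability at least $1/4$. On it the likelihood ratio is at least $\ell_B$, because $\log(1+x)\ge x-x^2$ for small $x$. Also, the values of $t$ with $t<U_n-t_0<t+\Delta_r$ form an interval of length $\Delta_r$ inside the permitted range. Integrating (2.4) over $t$ therefore yields

$$\ell_B\Delta_r/4\le2(B+1)n^{-1/2}[2\varepsilon+O(n^{-2})]=\ell_B\Delta_r/8+O(n^{-5/2}).$$

This is impossible, since $\Delta_r\ge n^{-2}$ for large $r$ by (2.3).

*Step 4: conclusion.* By Step 3, each set $\bigcap_{r\ge r_1}\mathcal E(B,r)$ is nowhere dense. Their union over $B$ and $r_1$ is meagre. Suppose that $F$ lies outside it and that $U_n$ is $\sqrt n$-consistent at $F$. For some $B$ the first defining inequality holds for all large $r$. Hence $|e_{n_r}(F)|>c_Bn_r^{1/2}\Delta_r$ infinitely often. Both parts now follow from (2.3). □

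## 3. Attainment of the Bound

**Theorem 3.1.** Fix $T$, one of the two norms, and $0<\vartheta<1/3$. There is a randomized bound $U_n$ with the following properties at every $F$ satisfying (1.1) and (1.2). With $\sigma^2=\sigma_F^2/(1-3\vartheta)$,

$$n^{1/2}[U_n-T(F)]\to N(z\sigma,\sigma^2)\quad\text{in distribution.}$$

(i) For $\|\ \|_2$, we have $e_n(F)=o(n^{-1/2})$. Moreover $e_n(F)=O(n^{-1/2}\gamma_n(\beta))$ for every $\beta$ for which (1.3) holds.

(ii) For $\|\ \|_\infty$, we have $e_n(F)=O(n^{-1/2}\gamma_n(1))$.

(iii) For $\|\ \|_\infty$, suppose that (1.1) holds with the same $K$ and $r_0$ at all points of a neighborhood of $F$ in $\mathbf F$. Then $e_n(F)=O(n^{-1/2}\gamma_n(2))$.

**Remarks.** (i) By Theorem 2.1, the orders in parts (i) and (iii) are optimal. With only a finite mean, the convergence $n^{1/2}e_n(F)\to0$ can be arbitrarily slow. Part (ii) exceeds the lower bound by a factor $\log\log n$, and we do not know whether that factor is needed.

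(ii) No Cramér condition is assumed. The procedure uses only values of $T$ at finitely supported distributions. It is meant to establish the rate, and we make no claim about moderate samples.

At order $n^{-1/2}$, the remainder affects coverage through its conditional mean, given that the linear term is at its critical value. We undo this conditioning by a random shift in the least favorable direction; compare the tilt in DiCiccio and Efron (1992). A signed average then replaces the Brownian bridge inside the remainder by a much smaller process. The next two lemmas construct that average. We write $\|\mu\|$ for the total variation of a signed measure.

**Lemma 3.1.** For each $m$ there is a symmetric random vector $\xi\in\mathbf R^m$ with $E\max_i\xi_i^2\le C$ and $E\xi_i^4\le C$ which has the following property. For every $t>0$, the law of $t\xi$ equals $\mu*N(0,2I)$ for a signed measure with $\|\mu\|\le e^{Cm/t^2}$. The constant $C$ is absolute.

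**Proof.** As in Newman and Shapiro (1964), the density will be the square of a function with bounded spectrum. Fix a smooth even real function $f_1$, supported in $[-1,1]$, with $\int f_1^2=1$. Let $f_m(x)=\prod f_1(x_i)$ and $R^2=2m\int(f_1')^2$. Fix a smooth real $\chi$ equal to 1 on $[-1,1]$ and to 0 outside $[-4,4]$.

Using the unitary Fourier transform, define $f$ by $\hat f(u)=\chi(|u|^2/R^2)\hat f_m(u)$. It is real and even. Since $\int|u|^2|\hat f_m|^2=R^2/2$, we have $\int f^2\ge1/2$. Let $\xi$ have density $f^2/\int f^2$.

The transform of $f$ in $x_2,\dots,x_m$ alone is $\hat f_{m-1}(u')(k_{u'}*f_1)(x_1)$, where $k_{u'}$ has multiplier $\chi((|u'|^2+u_1^2)/R^2)$. As functions of $u_1/R$, these multipliers are supported in $[-2,2]$ and have uniformly bounded derivatives of each order. Hence $\int|x|^j|k_{u'}(x)|dx\le CR^{-j}$ for $j=1,2$.

Now $(|x|-1)_+\le|x-s|$ when $|s|\le1$. Young's inequality and Plancherel's identity therefore give

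$$E(|\xi_i|-1)_+^{2j}\le CR^{-2j}\le C/m,\qquad j=1,2.$$

Since $\max\xi_i^2\le2+2\sum(|\xi_i|-1)_+^2$, both moment bounds follow.

The density of $t\xi$ is $g^2$, where $g$ is entire and $\hat g$ is supported in $|u|\le2R/t$. Let $\mu$ have the real density $E\,g(x+\mathrm i\sqrt2Z)^2$, with $Z\sim N(0,I)$. Its Fourier transform is that of $g^2$ multiplied by $e^{|u|^2}$, which gives the convolution identity. Finally, by Plancherel's identity,

$$\|\mu\|\le\int|\hat g(u)|^2\,Ee^{-2\sqrt2\,u\cdot Z}du\le e^{16R^2/t^2}.\qquad\square$$

Let $L=\lceil\epsilon\log_2n\rceil$ and $D=2^L$, where $\epsilon$ is a small absolute constant fixed below. The Schauder functions of level $j$ are the tents with slopes $\pm2^{j/2}$ on the dyadic subintervals of $[0,1]$ of length $2^{-j}$. For $x\in\mathbf R^{D-1}$, let $Sx$ be the combination, with coefficients $x$, of those of levels $0,\dots,L-1$. Put

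$$\bar u=\min(u,1-u),\qquad w_\beta(u)=u[1+\beta+\log(1/u)]^\beta .$$

The function $w_\beta$ is increasing and concave on $[0,1]$.

**Lemma 3.2.** For large $n$ there are a probability measure $\nu$ and a signed measure $\mu$ on $\mathbf R^{D-1}$ with $\nu=\mu*N(0,2I)$ and $\|\mu\|\le D$. Under $\nu$, the coordinates of $x$ split into independent symmetric groups $x^{kl}$, and $E|x|^4\le CD^2$. Furthermore,

$$E[(Sx)(u)]^2\le C_\beta\,\gamma_n(\beta)\,w_\beta(\bar u)\quad\text{for all }\beta\ge0, \tag{3.1}$$

$$E\|Sx\|_\infty^2\le C\gamma_n(1),\qquad\sum_{k,l}E\|Sx^{kl}\|_\infty^2\le C\gamma_n(2). \tag{3.2}$$

**Proof.** Group $(k,0)$ consists of the tents of level $k$ whose support contains 0 or 1. For $k,l\ge1$, group $(k,l)$ consists of those of level $k+l$ supported in $\{2^{-k-1}\le\bar u\le2^{-k}\}$. These groups partition the tents. Group $(k,l)$ has at most $2^{l+1}$ members, and

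$$\|Sx^{kl}\|_\infty^2\le2^{-k-l}\max_i(x_i^{kl})^2,\qquad|(Sx^{kl})(u)|\le\|Sx^{kl}\|_\infty\,2^{k+1}\bar u\,1(\bar u\le2^{-k}). \tag{3.3}$$

For $k'=k+1\le L/2$ put

$$B_k=\frac L{k'}\Big[\frac1{\log^2(2k')}+\frac1{\log L}+\frac1{\log^2(L/k')}\Big],$$

and put $B_k=0$ otherwise. Then $\sum B_k\le CL$. Let $J_k\ge0$ be the largest integer with $J_k2^{J_k}\le c_0B_k$.

If $l<J_k$, give group $(k,l)$ the law in Lemma 3.1 with $t^2=2^{l-J_k}$. Give every other group the law $N(0,2I)$, with $\delta_0$ as its factor of $\mu$. Then $\log\|\mu\|\le C\sum J_k2^{J_k}\le L\log2$ if $c_0$ is small. All coordinates have bounded fourth moments, so $E|x|^4\le CD^2$.

Let $d_k=(J_k+1)2^{-J_k}$. Then $d_k\le1$, and the maximality of $J_k$ gives $d_k\le C\log^2(2+B_k)/B_k$. It follows that

$$d_k\le C_\beta\,\gamma_n(\beta)(k+1)^\beta. \tag{3.4}$$

To see this when $k'\le L/2$, use the first, second or third term of $B_k$ according as $\beta>1$, $\beta=1$ or $\beta<1$. When $k'>L/2$, use $d_k\le1$.

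By (3.3), $E\|Sx^{kl}\|_\infty^2$ is at most $C2^{-k-J_k}$ for $l<J_k$, and at most $C(l+1)2^{-k-l}$ for $l\ge J_k$. Since $J_k\le C\log L$,

$$\sum_lE\|Sx^{kl}\|_\infty^2\le C2^{-k}d_k,\qquad\sum_l\big(E\|Sx^{kl}\|_\infty^2\big)^{1/2}\le C(2^{-k}d_k\log L)^{1/2}.$$

Summing over $k$, with (3.4) for $\beta=2$ and Minkowski's inequality, gives (3.2). Independence and (3.3) give

$$E[(Sx)(u)]^2\le C\bar u^2\sum_{k:\,2^k\le1/\bar u}2^kd_k,$$

and (3.1) follows from (3.4). □

We now define $U_n$. Set aside three subsamples of size $m=\lfloor\vartheta n\rfloor$, and call the remaining $N$ observations the main sample. Put

$$\eta=N^{-1/2},\qquad\omega=1/\log n,\qquad\varrho(x)=1+\|\delta_x-\delta_0\|.$$

For $\|\ \|_\infty$ we have $\varrho\le2$, and we put $x^\circ=x$. For $\|\ \|_2$ we have $\varrho(x)=1+|x|^{1/2}$, and we let $x^\circ$ be the point of $[-n,n]$ nearest to $x$. Break all ties at random. We may then write $X_j=F^{-1}(V_j)$, where the $V_j$ are i.i.d. uniform and their order is observed.

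(a) Let $\tilde F$ be the empirical distribution of the $X_j^\circ$ in the first subsample. If $\varrho(x)\le n$, define

$$\tilde\phi(x)=t^{-1}\big[T(\tilde F+t(\delta_x-\tilde F))-T(\tilde F)\big],\qquad t=\eta/\varrho(x).$$

Otherwise put $\tilde\phi(x)=\tilde\phi(0)$. The $V_j$ of ranks $\lceil im/D\rceil$, $0<i<D$, in this subsample cut $[0,1]$ into $D$ cells, of lengths $p_1,\dots,p_D$. The cell $i_j$ of each later observation is observable.

(b) Let $H_i$ be the empirical distribution of $X_j^\circ$ over the first $m'=\lfloor m/(2D)\rfloor$ members of the second subsample that fall in cell $i$. Let $h(i)\in\mathbf R^{D-1}$ be the vector of slopes of the Schauder functions on $((i-1)/D,i/D)$. For $|y|\le D^2$ put

$$G_y=D^{-1}\sum_i[1+\eta\,y\cdot h(i)]H_i,\qquad\psi(y)=T(G_y)-\int\tilde\phi\,dG_y .$$

Since $|h(i)|^2=D-1$, this $G_y$ is a distribution for large $n$. For $|y|>D^2$ put $\psi(y)=\psi(0)$.

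(c) Given the first subsample, let $s^2$ and $\kappa$ be the variance and third central moment of $Y_j=\tilde\phi(X_j)$. Put $\tau^2=s^2+\omega^2$ and $b=\operatorname{Cov}(Y_j,h(i_j))/\tau$. Estimate $s^2$, $\kappa$ and the covariance without bias by averaging

$$\tfrac12(Y_1-Y_2)^2,\qquad\tfrac16(2Y_1-Y_2-Y_3)^3,\qquad\tfrac12(Y_1-Y_2)[h(i_1)-h(i_2)]$$

over disjoint triples of the third subsample. Substitution gives $\hat\tau$ and $\hat b$. Let $\hat\kappa$ be the second average, truncated to $[-\log n,\log n]$.

(d) For independent $Z'\sim N(0,I)$ and $\zeta\sim N(0,1)$, define

$$A_b\psi(y)=\int E\,\psi\big(y+x+Z'+(z+\zeta)b\big)\,\mu(dx).$$

With sums over the main sample and an independent $\xi\sim N(0,1)$, put $\hat y=\eta\sum h(i_j)$ and

$$U_n=N^{-1}\sum\tilde\phi(X_j)+A_{\hat b}\psi(\hat y)+\eta(z\hat\tau+\omega\xi)-\eta^2\frac{(z^2-1)\hat\kappa}{6\hat\tau^2}. \tag{3.5}$$

If any step is undefined, put $U_n=0$.

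**Proof of Theorem 3.1.** Write $\phi=\phi_F$ and $R(G)=R(G,F)$. An event holds *with overwhelming probability* if its complement has probability $O(n^{-k})$ for every $k$. We write $O^*(x)$ for a quantity bounded by $CD^{c}x$ with an absolute exponent $c$. Fix $\epsilon$ so small that every such factor $D^c$ below is $O(n^{1/8})$.

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality and Bernstein's inequality in Hilbert space (Pinelis, 1994). The latter states that independent centered vectors with norms at most $a$ and total variance at most $v$ have a sum of norm at least $t$ with probability at most $2\exp\{-t^2/(2v+2at/3)\}$.

*Step 1: the first subsample.* Let $F^\circ$ be the law of $X_1^\circ$. Put $t_n=E|X_1|1(|X_1|>n)$ for $\|\ \|_2$, and $t_n=0$ for $\|\ \|_\infty$. Then $t_n\to0$ and $n\|F^\circ-F\|^2\le t_n^2$.

Let $\Gamma=1+N\|\tilde F-F\|^2$. We have $E\Gamma\le C$, and the two inequalities show that, with overwhelming probability,

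$$\Gamma\le\log^5n,\qquad\max_i|p_i-1/D|\le\eta\log n.$$

Condition on a first subsample with these properties.

The measure $\mu$ has total mass one, so adding a constant to $\tilde\phi$ does not change (3.5). Add $\int\phi\,d\tilde F$, and write the result as $\tilde\phi=\phi+g$. Both distributions used in (a) are within $C\eta\Gamma^{1/2}$ of $F$. Hence (1.1) gives

$$|g(x)|\le C\eta\Gamma\varrho(x)+|\phi(x)-\phi(0)|\,1(\varrho(x)>n). \tag{3.6}$$

Since $\int\varrho^2dF<\infty$, we have $F(\varrho>n)\le Cn^{-2}$ and $\int_{\varrho\le n}\varrho^4dF\le Cn^2$. By (1.2), it follows that $\int g^2dF=O^*(\eta^2)$ and $\int g^4dF=O^*(1)$. Thus $\int|g|^3dF\to0$, $\kappa$ is bounded, and $\tau\to\sigma_F$. From (3.6) and Hölder's inequality we also obtain

$$N\Big|\int g\,d(F^\circ-F)\Big|\le C\Gamma t_n+C\eta. \tag{3.7}$$

Let $y_0=\eta^{-1}\sum p_ih(i)=E\hat y$, and let $\Sigma$ be the covariance matrix of $\hat y$. The Haar functions satisfy

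$$\sum_ih(i)=0,\qquad D^{-1}\sum_ih(i)h(i)^{\mathsf T}=I,\qquad h(i)\cdot h(j)=D\,1(i=j)-1.$$

Consequently $|y_0|\le D\log n$, $\ \Sigma=I+O^*(\eta)$, and $G_{y_0}=\sum p_iH_i$.*Step 2: the second subsample.* For the analysis, extend this subsample indefinitely so that every cell receives $m'$ observations. With overwhelming probability this changes nothing. Then $G_{y_0}$ is a sum of independent point masses with weights $p_i/m'\le C/n$, and $EG_{y_0}=F^\circ$.

Let $F_i$ be the law of $X_1$ given cell $i$. At any $x$, the value $F_i(x)$ lies strictly between 0 and 1 for at most one $i$. Thus, for $\|\ \|_2$,

$$E\,N\|G_{y_0}-F\|_2^2\le C\int\min(\bar F,1/D)\,dx+Ct_n, \tag{3.8}$$

where $\bar F=\min(F,1-F)$. For $\|\ \|_\infty$, the DKW inequality in each cell gives, with overwhelming probability,

$$N\|G_{y_0}-F\|_\infty^2\le D^{-1}\log^2n. \tag{3.9}$$

Since $\varrho(x^\circ)\le C\sqrt n$, Bernstein's inequality and (3.6) show that for either norm, with overwhelming probability,

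$$\|G_{y_0}-F\|\le\eta\log^2n,\qquad\int\varrho\,dG_{y_0}\le C,\qquad N\Big|\int g\,d(G_{y_0}-F^\circ)\Big|\le\Gamma\log^2n.$$

Condition also on a second subsample with these properties.

For $|y|\le D^2$ we have

$$\psi(y)=T(F)-\int g\,dF+\eta^2q(y),\qquad q(y)=N\Big[R(G_y)-\int g\,d(G_y-F)\Big]. \tag{3.10}$$

Put $q(y)=q(0)$ for $|y|>D^2$. For $|y|\le D^2$, the signed measure $G_y-G_{y_0}$ has mass zero and its variation is dominated by $C\eta D^{5/2}G_{y_0}$. Hence $|G_y-G_{y_0}|\le C\eta D^{5/2}\bar G_{y_0}$ pointwise, and $\|G_y-F\|\le C\eta D^{5/2}$. Together with (1.1), (3.6) and (3.7), this gives

$$\sup|q|\le CD^5. \tag{3.11}$$

Because of the convolution with the law of $Z'$, the function $A_bq$ and its derivatives in $y$ of order at most three are $O^*(1)$. So is its Lipschitz constant in $b$. No continuity of $q$ is needed for this.

*Step 3: the conditional coverage.* Let $W=\eta\sum[\tilde\phi(X_j)-\int\tilde\phi\,dF]$. Since $\int\tilde\phi\,dF=\int g\,dF$, (3.5) and (3.10) give

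$$\eta^{-1}[U_n-T(F)]=W+\omega\xi+z\tau+\eta\Delta,$$

where

$$\Delta=z\,\frac{\hat\tau-\tau}\eta+A_{\hat b}q(\hat y)-\frac{(z^2-1)\hat\kappa}{6\hat\tau^2}.$$

The estimator $\hat\tau^2$ is unbiased for $\tau^2$ and has variance $O^*(\eta^2)$. The identity

$$2\tau(\hat\tau-\tau)=(\hat\tau^2-\tau^2)-(\hat\tau-\tau)^2$$

and the bound $|\hat\tau-\tau|\le|\hat\tau^2-\tau^2|/\tau$ show that $\hat\tau-\tau$ has mean and second moment $O^*(\eta^2)$. Since $\hat\tau\ge\omega$, we also have $E|\hat b-b|=O^*(\eta)$.

For i.i.d. centered variables, $E|\sum_1^kZ_j|^{4/3}\le2kE|Z_1|^{4/3}$ (von Bahr and Esseen, 1965). Hence $E|\hat\kappa-\kappa|=O^*(n^{-1/4})$. Finally, $E\Delta^2=O^*(1)$. This last bound, with Step 1, proves the asymptotic normality of $U_n$.

Put $k(w)=\omega^{-1}\Phi'((w+z\tau)/\omega)$ and $a_0=-(z^2-1)\kappa/(6\tau^2)$. Integrate out $\xi$ and apply Taylor's formula. The third subsample is independent of the main sample, so the conditional coverage probability equals

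$$P(W+\omega\xi\ge-z\tau)+\eta\,E\{[a_0+A_bq(\hat y)]\,k(W)\}+O^*(\eta n^{-1/4}). \tag{3.12}$$

For $|t|\le\log^2n$, the characteristic function of $W+\omega\xi$ is

$$e^{-\tau^2t^2/2}[1+\eta\kappa(\mathrm it)^3/6]+O^*(\eta^2t^4).$$

For larger $|t|$, both this main term and the characteristic function are bounded by $C(1+|t|^3)e^{-\omega^2t^2/2}$, whose integral there is negligible. By Fourier inversion, the first term of (3.12) is

$$\alpha-\eta a_0\tau^{-1}\Phi'(z)+O^*(\eta^2).$$

In the second term, the test function has third derivatives $O^*(1)$, and the summands have third absolute moments $O^*(1)$. Lindeberg's replacement argument therefore changes the expectation by $O^*(\eta)$ when $(W,\hat y-y_0)$ is replaced by a centered Gaussian pair $(W',Z)$ with the same covariance. The expectation becomes

$$\tau^{-1}\Phi'(z)\,E[a_0+A_bq(y_0+Z)\mid W'+\omega\xi=-z\tau].$$

Under this conditioning, $Z\sim N(-zb,\Sigma-bb^{\mathsf T})$. Hence $Z+(z+\zeta)b\sim N(0,\Sigma)$ exactly. The derivative bounds of Step 2 allow us to replace $\Sigma$ by $I$ at a cost $O^*(\eta)$. Since $\mu*N(0,2I)=\nu$ and the terms in $a_0$ cancel, the conditional coverage probability is

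$$\alpha+\eta\,\tau^{-1}\Phi'(z)\int q(y_0+x)\,\nu(dx)+O(\eta n^{-1/8}). \tag{3.13}$$

*Step 4: averaging.* Let $\mathcal B=\{|x|\le D^2/2\}$. Lemma 3.2 gives $\nu(\mathcal B^c)\le CD^{-6}$. By (3.11) and the symmetry of $\nu$,

$$\int q(y_0+x)\,\nu(dx)=N\int_{\mathcal B}R(G_{y_0+x})\,\nu(dx)-\nu(\mathcal B)\,N\int g\,d(G_{y_0}-F)+O(1/D).$$

Average over the second subsample, on which $\tau$ does not depend. By (3.7), the middle term has mean $O(\Gamma t_n+\eta)$. That term is bounded by a power of $n$, so the exceptional event of Step 2 does not affect this estimate.

Now average over the first subsample, using $E\Gamma\le C$. We obtain

$$n^{1/2}|e_n(F)|\le C\,E\Big|N\int_{\mathcal B}R(G_{y_0+x})\,\nu(dx)\Big|+Ct_n+O(n^{-c}), \tag{3.14}$$

where the expectation is restricted to the events of Steps 1 and 2.

The $H_i$ have ordered supports, and $Sx$ is linear on each interval $[(i-1)/D,i/D]$. Thus $G_{y_0+x}-G_{y_0}=\eta\,(Sx)\circ G_0$, where $G_0=D^{-1}\sum H_i$. By (1.1),

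$$N|R(G_{y_0+x})|\le2KN\|G_{y_0}-F\|^2+2K\|(Sx)\circ G_0\|^2. \tag{3.15}$$

For (i), condition (1.3) implies $\int w_\beta(\bar F)dx<\infty$. To see this, split the integral according as $\bar F(x)$ exceeds $(2+|x|)^{-4}$ or not. Also,

$$t_n\le C(\log n)^{-\beta},\qquad\min(u,1/D)\le C(\log n)^{-\beta}w_\beta(u)\quad(0\le u\le1).$$

So (3.8) is $O(\gamma_n(\beta))$.

Since $1/D\le2p_i$, we have $E\bar G_0(t)\le2\bar F(t)$. By (3.1) and Jensen's inequality,

$$E\int[(Sx)(G_0(t))]^2\nu(dx)\le C_\beta\,\gamma_n(\beta)\,w_\beta(\bar F(t)). \tag{3.16}$$

Integrating over $t$ and using (3.14) and (3.15) proves the stated rate. If only the mean is finite, the left side of (3.16) is at most $C\bar F(t)$ by the case $\beta=0$, and tends to zero by the case $\beta=1$. Dominated convergence, here and in (3.8), gives $e_n(F)=o(n^{-1/2})$.

Part (ii) follows from (3.14), (3.15), (3.9) and the first bound in (3.2).

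For (iii), add the groups $x^{kl}$ one at a time. All partial sums remain in $\mathcal B$, and the restriction of $\nu$ to $\mathcal B$ is invariant under a change of sign of any group. At each step (1.1) gives

$$|T(G+H)+T(G-H)-2T(G)|\le2K\|H\|_\infty^2,\qquad H=\eta\,(Sx^{kl})\circ G_0.$$

The same holds with $R$ in place of $T$, since they differ by an affine functional. Telescoping yields

$$N\Big|\int_{\mathcal B}[R(G_{y_0+x})-R(G_{y_0})]\,\nu(dx)\Big|\le K\sum_{k,l}\int\|Sx^{kl}\|_\infty^2\,\nu(dx)\le C\gamma_n(2).$$

The result follows from (3.9) and (3.14). □

## 4. L- and M-estimators

Let $T(G)=\int_0^1G^{-1}(t)J(t)\,dt$, where $J$ is Lipschitz continuous on $[0,1]$. Then (1.1) holds for $\|\ \|_2$ at every $F$ with finite mean (Shao, 1988, Theorem 4.2(i)), with

$$\phi_F(x)=-\int[1(x\le y)-F(y)]\,J(F(y))\,dy.$$

Hence Theorem 3.1(i) applies under (1.2). If $J(0)=J(1)=0$, as for $J(t)=6t(1-t)$, then $|J(F)|\le C\bar F$ and $\phi_F$ is bounded. In this case one bound has coverage error $o(n^{-1/2})$ at every $F$ with finite mean and $\sigma_F>0$, including lattice distributions.

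Next let $\psi(x)=\max(-k,\min(x,k))$, with $k>0$, be Huber's score. Put $\lambda_G(t)=\int\psi(x-t)\,dG(x)$ and $T(G)=\sup\{t:\lambda_G(t)>0\}$. Let $\theta=T(F)$. Assume that $b=F(\theta+k)-F(\theta-k)>0$ and that

$$F(\theta\pm k+t)-F(\theta\pm k)=O(|t|)\quad\text{as }t\to0.$$

Then $\lambda_F(t)=-b(t-\theta)+O((t-\theta)^2)$. The function $\lambda_G-\lambda_F$ and its Lipschitz constant are both $O(\|G-F\|_\infty)$. By monotonicity, $T(G)-\theta=O(\|G-F\|_\infty)$. Substituting in $\lambda_G(T(G))=0$ gives (1.1) with $\phi_F=\psi(\cdot-\theta)/b$. Thus Theorem 3.1(ii) applies when $\sigma_F>0$, although $F$ need not have a density anywhere.

Theorem 2.1 concerns what the hypotheses (1.1)–(1.3) can guarantee. Particular L- and M-functionals may admit faster rates.
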